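\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\T}{^\top}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\hA}{\hat A}
\newcommand{\hB}{\hat B}
\newcommand{\hQ}{\hat Q}
\newcommand{\hR}{\hat R}
\newcommand{\hM}{\hat M}
\newcommand{\bu}{\mathbf u}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}

\title{Exact Data-Driven LQR from Truncated Costs:\\ Finite Convergence and Sharp Horizon Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

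\begin{document}
\maketitle

\begin{abstract}
We study Linear Quadratic Regulator (LQR) problems with an unknown controllable plant $(A,B)$, having $n$ states and $m$ inputs, and unknown positive definite weights. An experiment returns only the noise-free $T$-step cost of a static gain, averaged over initial states. In this setting, extremum-seeking policy iteration is known to reach a neighborhood of the optimal gain, with a horizon $T$ that depends on the required accuracy. We propose an algorithm, named SWEEP-LQR, that returns the infinite-horizon optimal gain exactly after at most $(2T+1)^2(n+m)^2$ experiments, whenever $T$ exceeds the controllability index. All tested gains lie in an arbitrarily small ball around the initial one. In particular, $T=n+1$ always suffices, and no shorter horizon suffices for all single-input plants. For $n\ge3$ and invertible $A$, we find the minimal horizon of every instance: the truncated cost determines the optimal gain if and only if $\rank[B,AB,\dots,A^{T-2}B]\ge n-1$. SWEEP-LQR attains this threshold.
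\end{abstract}

\section{Introduction}

Data-driven methods for the LQR problem can be classified by what an experiment reveals. When states and inputs are recorded and the weights are known, finitely many suitable noise-free samples determine the optimal gain~\cite{depersis,vanwaarde}. Much less is available when an experiment returns a single number, the cost of the tested policy.

The main approach to the latter case is derivative-free policy optimization~\cite{fazel,malik,mohammadi}. These methods either query infinite-horizon costs or treat truncation as a bias, which is reduced by lengthening the experiments. The length grows logarithmically with the inverse accuracy in~\cite{mohammadi}, in the recent high-probability analysis~\cite{lixie}, and in the receding-horizon schemes~\cite{zhangbasar,moghaddam}. The zeroth-order method in~\cite{song} converges to the optimum by using longer and longer rollouts. Extremum seeking offers a deterministic alternative. Its unbiased variants~\cite{yilmaz,jbara} remove the error due to the dither, but they seek the optimizer of the measured map, which here is the truncated cost.

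The closest work to ours is by Carnevale, Mimmo, and Notarstefano~\cite{source}. Their extremum-seeking algorithm, EXP-LQR, uses exact values of the $T$-step cost and no other information on the system and cost matrices. By~\cite[Thm.~2]{source}, it converges exponentially to a ball of any prescribed radius $r>0$ around the optimal gain, provided that the step size, the dither amplitude, and the horizon are tuned to $r$ and to the unknown plant.

The main contribution of this paper is to show that, with the same oracle and the same assumptions on the plant and the weights, truncation need not cause any error. Our algorithm, SWEEP-LQR, achieves $r=0$ after polynomially many experiments, for every horizon larger than the controllability index. It has no step size, and its dither amplitude does not affect the result. We also determine how short the experiments can be. The horizon $n+1$ is the shortest one that works for all single-input plants of order $n$. For $n\ge3$ and invertible state matrices, a rank condition gives the shortest horizon of each instance, and SWEEP-LQR attains it. To our knowledge, neither exact recovery from this oracle nor these thresholds were previously known. As in~\cite{source}, the oracle is noise-free, and we make no claim about the stochastic oracles used in several of the works above.

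SWEEP-LQR keeps the sinusoidally perturbed experiments of extremum seeking, but it replaces the gradient update. The truncated cost is a polynomial in the gain. We show that its leading coefficients reveal the dynamics up to a scale factor, and that the rest of the problem is then linear, up to one Riccati equation. The last step rests on Theorem~\ref{th:static}, a uniqueness result for quadratic costs that may be of independent interest.

Several ingredients have precedents. Higher derivatives and model parameters are estimated from dithered measurements in~\cite{nesic10,nesic13}. State representations are learned from costs in~\cite{tian}, where outputs, inputs, and stage costs are observed. Our notion of an informative horizon follows~\cite{vanwaarde}. Changes of the state weight that preserve the optimal gain are familiar in inverse optimal control~\cite{zhangringh}. The count of generic experiments in Theorem~\ref{th:generic} uses an idea of Sontag~\cite{sontag}.

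Section~\ref{sec:prelim} contains the preliminary result, and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:algo} presents SWEEP-LQR and the main theorems, whose analysis is in Section~\ref{sec:analysis}. Section~\ref{sec:examples} gives two examples.

\paragraph*{Notation}
The space of symmetric $n\times n$ matrices is $\Sy^n$, and $e_i$ is the $i$-th canonical vector. We use $\ip{X}{Y}:=\Tr(X\T Y)$, the associated norm $\|\cdot\|$, and the closed balls $\cB_\delta(X)$. Given $(A,B)$, we set $\cR_0:=\{0\}$ and $\cR_j:=\operatorname{range}[B,AB,\dots,A^{j-1}B]$. Recall that $\cR_{j+1}=\cR_1+(A+BK)\cR_j$ for every $K$. For a controllable pair, these spaces increase strictly until they reach $\R^n$, and the first $j$ with $\cR_j=\R^n$ is the controllability index $\nu\le n$.

\section{Preliminaries: Quadratic Costs under Static Feedback}
\label{sec:prelim}

Static gains generate only a small part of all input sequences. The next result shows that they nevertheless reveal how a time-varying quadratic cost depends on the inputs, even after summation over time and over a basis of initial states.

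Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and let $\tau\ge0$ be an integer. Given $h\in\R$, $H_j\in\Sy^m$, and $L_j\in\R^{m\times n}$, $j=0,\dots,\tau$, define
\begin{equation}\label{eq:Phi}
\Phi(K):=h+\sum_{t=0}^{\tau}\ip{K(A+BK)^t}{(H_{\tau-t}K+2L_{\tau-t})(A+BK)^t}.
\end{equation}

\begin{theorem}\label{th:static}
Let $(A,B)$ be controllable. If $\Phi$ vanishes on a nonempty open subset of $\R^{m\times n}$, then $h=0$, and $H_j=0$ and $L_j=0$ for all $j$.
\end{theorem}

The proof is given in Appendix~\ref{app:static}. The function $\Phi$ is linear in its
\[
N_\Phi:=1+(\tau+1)\big(mn+m(m+1)/2\big)
\]
scalar coefficients, and Theorem~\ref{th:static} says that the polynomials multiplying them are linearly independent. The determinant of their values at $N_\Phi$ gains is then a nonzero polynomial in these gains. Hence, for almost every choice of $N_\Phi$ gains in a given ball, the coefficients follow from the values of $\Phi$ through a nonsingular linear system.

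\section{Problem Setup}
\label{sec:setup}

This section describes the available data and introduces a rescaled model that produces the same data.

\subsection{Data-Driven LQR with a Truncated Cost}

We consider the problem
\begin{equation}\label{eq:lqr}
\min_{u_0,u_1,\dots}\ \mathbb E\Big[\frac12\sum_{t=0}^\infty\big(x_t\T Qx_t+u_t\T Ru_t\big)\Big]
\quad\text{subject to}\quad x_{t+1}=Ax_t+Bu_t,
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^m$, and $x_0$ is uniform on the unit sphere.

\begin{assumption}[System and Cost Matrices]\label{ass:basic}
The pair $(A,B)$ is controllable, and $Q\in\Sy^n$ and $R\in\Sy^m$ are positive definite.
\end{assumption}

The instances $\theta=(A,B,Q,R)$ satisfying Assumption~\ref{ass:basic} form an open set $\Theta\subset\R^p$, where $p:=n^2+nm+n(n+1)/2+m(m+1)/2$. For every $x_0$, the unique optimal input is $u_t=K^\star x_t$, where
\begin{equation}\label{eq:dare}
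K^\star=-(R+B\T PB)^{-1}B\T PA,\qquad
P=Q+A\T PA-A\T PB(R+B\T PB)^{-1}B\T PA,
\end{equation}
and $P$ is the unique positive definite solution of the second equation~\cite{anderson}. It is standard that $K^\star$ depends smoothly on $\theta$. The open set of gains for which $A+BK$ is Schur is denoted by $\cK$, and it contains $K^\star$.

The instance is unknown. An \emph{experiment} selects a gain $K$ and returns only
\[
J_T(K):=\frac1{2n}\sum_{t=0}^{T-1}\ip{(A+BK)^t}{(Q+K\T RK)(A+BK)^t}.
\]
The horizon $T$ is the same in all experiments, and from now on $\tau:=T-1$. This is the oracle of~\cite{source}. For each $r>0$ and $K^0\in\cK$,~\cite[Thm.~2]{source} states that EXP-LQR tests only stabilizing gains and satisfies
\begin{equation}\label{eq:source}
\|K^k-K^\star\|\le a_0(1-\gamma a)^k+r
\end{equation}
for some $a_0>0$ and $a\in(0,1)$, if the step size $\gamma$ and the dither amplitude are small enough and $T$ is large enough.

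\subsection{A Normalized Model}

For $c\ne0$, define
\[
\hA:=cA,\quad \hB:=cB,\quad \hQ:=c^{-2\tau}Q,\quad \hR:=c^{-2\tau}R,\quad \kappa:=c^2 .
\]
With $\hM:=\hA+\hB K$, we have
\begin{equation}\label{eq:normal}
2nJ_T(K)=\sum_{t=0}^{\tau}\kappa^{\tau-t}\ip{\hM^t}{(\hQ+K\T\hR K)\hM^t}.
\end{equation}
Multiplying $(x_t,u_t)$ by $c^t$ turns~\eqref{eq:lqr} into the minimization of $\sum_{t\ge0}\kappa^{-t}(x_t\T\hQ x_t+u_t\T\hR u_t)$ subject to $x_{t+1}=\hA x_t+\hB u_t$. We call this the \emph{normalized problem}. Its optimal gain is again $K^\star$.

Set $P_{-1}:=0$ and, for $j\ge0$,
\[
P_j:=\kappa^j\hQ+\hA\T P_{j-1}\hA,\qquad
H_j:=\kappa^j\hR+\hB\T P_{j-1}\hB,\qquad
L_j:=\hB\T P_{j-1}\hA .
\]
Along the normalized dynamics,
\[
\kappa^j(x_t\T\hQ x_t+u_t\T\hR u_t)+x_{t+1}\T P_{j-1}x_{t+1}=x_t\T P_jx_t+u_t\T(H_ju_t+2L_jx_t).
\]
Taking $j=l-t$ and summing gives, for every $l\ge0$,
\begin{equation}\label{eq:telescope}
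\sum_{t=0}^{l}\kappa^{l-t}(x_t\T\hQ x_t+u_t\T\hR u_t)=x_0\T P_lx_0+\sum_{t=0}^{l}u_t\T(H_{l-t}u_t+2L_{l-t}x_t).
\end{equation}
Choose $l=\tau$ and $u_t=Kx_t$, and sum over $x_0=e_1,\dots,e_n$. This shows that $2nJ_T$ has the form~\eqref{eq:Phi} for the pair $(\hA,\hB)$, with $h=\Tr P_\tau$. Since $P_j=\sum_{i=0}^j\kappa^{j-i}(\hA^i)\T\hQ\hA^i$, we have
\begin{equation}\label{eq:trace}
h=\Big\langle\hQ,\ \sum_{i=0}^{\tau}\kappa^{\tau-i}\hA^i(\hA^i)\T\Big\rangle .
\end{equation}
The same formula gives $P_j=\kappa P_{j-1}+(\hA^j)\T\hQ\hA^j$, and therefore
\begin{equation}\label{eq:linear}
H_{j+1}=\kappa H_j+(\hA^j\hB)\T\hQ\hA^j\hB,\qquad
L_{j+1}=\kappa L_j+(\hA^j\hB)\T\hQ\hA^{j+1},\qquad j=0,\dots,\tau-1,
\end{equation}
with $H_0=\hR$ and $L_0=0$. Once $\hA$, $\hB$, $H_j$, and $L_j$ are known,~\eqref{eq:linear} is a linear system in $(\kappa,\hQ)\in\R\times\Sy^n$.

\section{SWEEP-LQR: Algorithm Description and Convergence Properties}
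\label{sec:algo}

Fix a gain $K^0$ and an amplitude $\delta>0$. The function $f(D):=2nJ_T(K^0+D)$ is a polynomial of degree at most $2T$. We denote by $f_d$ its homogeneous part of degree $d$. A \emph{sweep} along $D\ne0$ consists of the $\ell:=2T+1$ experiments with gains
\[
K^0+\delta\cos\Big(\frac{\pi i}{2T}\Big)\frac{D}{\|D\|},\qquad i=0,\dots,2T,
\]
that is, half a period of a sinusoidal dither. A sweep evaluates $s\mapsto f(sD)=\sum_ds^df_d(D)$ at $\ell$ distinct points, so it yields $f_0(D),\dots,f_{2T}(D)$ by interpolation. Gradient-based extremum seeking aims at $f_1(D)$, whereas Algorithm~\ref{alg} starts from $f_{2T}(D)$.

\begin{algorithm}[H]
\caption{SWEEP-LQR}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} $K^0\in\R^{m\times n}$, $\delta>0$.
\State \textbf{Experiment phase}
\State \quad 1. Obtain $(\hB,\hR)$ from the sweeps of Lemma~\ref{lem:BR}.
\State \quad 2. Obtain $\hA$ from the sweeps of Lemma~\ref{lem:A}.
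\State \quad 3. Test $N_\Phi$ gains in $\cB_\delta(K^0)$ that make the system of Section~\ref{sec:prelim} nonsingular for $(\hA,\hB)$. Solve it for $h$, $H_j$, $L_j$.
\State \textbf{Optimization phase}
\State \quad 4a. If~\eqref{eq:linear} determines $\kappa$, obtain $\hQ$ from~\eqref{eq:trace}--\eqref{eq:linear} and return the gain~\eqref{eq:dare} of $(\hA/\sqrt\kappa,\hB/\sqrt\kappa,\hQ,\hR)$.
\State \quad 4b. Otherwise, return the first $m$ rows of $-\cC^{-1}\hA^{\tau}$, where $\cC:=[\hA^{\tau-1}\hB,\dots,\hA\hB,\hB]$.
\end{algorithmic}
\end{algorithm}

Steps~2 and~3 choose directions and gains subject to rank conditions. Almost every choice is admissible, and admissibility can be checked from known quantities before the gains are tested. The computations consist of linear algebra, greatest common divisors of univariate polynomials, roots of nonnegative numbers, and at most one Riccati equation. We require the following of the horizon.

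\begin{assumption}[Horizon]\label{ass:T}
One of the following holds:
\begin{itemize}
\item[(H1)] $\cR_{T-1}=\R^n$, that is, $T\ge\nu+1$;
\item[(H2)] $\dim\cR_{T-1}=n-1$, $n\ge3$, and $A$ is invertible.
\end{itemize}
\end{assumption}

Both cases imply $T\ge2$. The choice $T=n+1$ always satisfies (H1), so it requires no knowledge of the plant. We can now state the main result.

\begin{theorem}[Finite Exact Convergence]\label{th:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:T} hold. For every $K^0\in\R^{m\times n}$ and every $\delta>0$, SWEEP-LQR performs
\[
N\le(2T+1)^2(n+m)^2
\]
experiments, all with gains in $\cB_\delta(K^0)$, and returns exactly $K^\star$. If $K^0\in\cK$, there is $\bar\delta>0$ such that all tested gains are stabilizing whenever $\delta<\bar\delta$.
\end{theorem}

The maintained gain is $K^k=K^0$ for $k<N$ and $K^k=K^\star$ afterwards, when the dither is switched off. Thus~\eqref{eq:source} holds with $r=0$ and with any exponential rate. A stabilizing $K^0$ is needed only to keep the experiments stable.

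We turn to the converse. We call $T$ \emph{informative} for $\theta\in\Theta$ if every $\theta'\in\Theta$ with the same function $J_T$ has the same optimal gain. Otherwise, two instances with different optimal gains answer all experiments identically. No algorithm can then guarantee an error smaller than half the distance between these gains on both, however many experiments it makes.

\begin{theorem}[Minimal Horizon]\label{th:horizon}
Let $\theta\in\Theta$ and $T\ge1$.
\begin{itemize}
\item[(i)] If Assumption~\ref{ass:T} holds, then $T$ is informative for $\theta$.
\item[(ii)] If $A$ is invertible and $\dim\cR_{T-1}\le n-2$, then $T$ is not informative for $\theta$. More precisely, there are matrices $Q'\succ0$ arbitrarily close to $Q$ such that $(A,B,Q',R)$ has the same $J_T$ and a different optimal gain.
\item[(iii)] For every $n\ge1$, there are two single-input instances of order $n$, both stabilized by $K=0$, with the same $J_n$ and different optimal gains.
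\end{itemize}
In particular, for $n\ge3$ and invertible $A$,
\begin{equation}\label{eq:iff}
T\text{ is informative}\iff\rank[B,AB,\dots,A^{T-2}B]\ge n-1 .
\end{equation}
Moreover, $n+1$ is the least horizon that is informative for all single-input instances of order $n$.
\end{theorem}

For almost every $(A,B)$, the matrix $A$ is invertible and $\dim\cR_j=\min\{n,jm\}$. For $n\ge3$, the minimal horizon is then $1+\lceil(n-1)/m\rceil$, whatever the weights.

The last result concerns gains fixed in advance and inexact measurements. Let $\Theta_T\subset\Theta$ be the open set of instances that satisfy Assumption~\ref{ass:T}. Given gains $K_1,\dots,K_{2p+1}$, let $\Psi(\theta)\in\R^{2p+1}$ collect the values $J_T(K_i)$ of the instance $\theta$.

\begin{theorem}[Fixed Dither and Measurement Errors]\label{th:generic}
For almost every choice of $K_1,\dots,K_{2p+1}$ in $\cB_\delta(K^0)$, the following hold.
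\begin{itemize}
\item[(i)] If $\theta\in\Theta_T$, $\theta'\in\Theta$, and $\Psi(\theta')=\Psi(\theta)$, then $K^\star(\theta')=K^\star(\theta)$.
\item[(ii)] Let $\cS\subset\Theta_T$ be compact and semialgebraic. There are $C,\alpha>0$ such that, if $\theta\in\cS$, $\|y-\Psi(\theta)\|\le\eta$, and $\theta'$ minimizes $\|y-\Psi(\cdot)\|$ over $\cS$, then $\|K^\star(\theta')-K^\star(\theta)\|\le C\eta^\alpha$. For Lebesgue-almost every $\theta\in\cS$, this holds with $\alpha=1$ and a constant $C$ depending on $\theta$.
\end{itemize}
Conversely, if $m\le n$, no deterministic algorithm that makes fewer than $mn$ experiments returns $K^\star$ on a nonempty open subset of $\Theta$.
\end{theorem}

Hence $O(n^2)$ experiments suffice when $m\le n$, and this order is optimal when $m$ is proportional to $n$. Theorems~\ref{th:main} and~\ref{th:horizon} are proved in Section~\ref{sec:analysis}, and Theorem~\ref{th:generic} in Appendix~\ref{app:generic}.

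\begin{remark}
Theorem~\ref{th:main} assumes exact data and exact arithmetic. Interpolation amplifies measurement errors by a factor proportional to $\delta^{-2T}$ in $f_{2T}$, and we do not claim that Algorithm~\ref{alg} is numerically stable. Theorem~\ref{th:generic}(ii) shows that the recovery problem is well posed, but we give no efficient method for the nonconvex fit that it uses.
\end{remark}

\section{Analysis of SWEEP-LQR}
\label{sec:analysis}

We first recover the normalized dynamics, then study system~\eqref{eq:linear}, and finally prove Theorems~\ref{th:main} and~\ref{th:horizon}. Assumption~\ref{ass:basic} is in force throughout.

\subsection{Recovery of the Normalized Dynamics}

Let $T\ge2$ and $F:=\hA+\hB K^0$, so that $\hM=F+\hB D$ for $K=K^0+D$. In~\eqref{eq:normal}, only the input cost at $t=\tau$ has degree larger than $2T-2$ in $D$. Expanding it, we obtain
\begin{align}
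f_{2T}(D)&=\ip{\hR D(\hB D)^\tau}{D(\hB D)^\tau},\label{eq:top}\\
f_{2T-1}(D)&=2\ip{\hR D(\hB D)^\tau}{K^0(\hB D)^\tau}+2\Lambda_D(F),\label{eq:second}
\end{align}
where the linear functional $\Lambda_D$ on $\R^{n\times n}$ is
\begin{equation}\label{eq:Lambda}
\Lambda_D(X):=\sum_{j=0}^{\tau-1}\ip{\hR D(\hB D)^\tau}{D(\hB D)^jX(\hB D)^{\tau-1-j}}.
\end{equation}

\begin{lemma}[Input Matrices]\label{lem:BR}
If $T\ge2$, at most $3mn+m(m+1)/2+(m-1)\ell$ sweeps yield $(\hB,\hR)$ for some unknown $c\ne0$.
\end{lemma}

The proof is given in Appendix~\ref{app:BR}. We fix this value of $c$. The functionals $\Lambda_D$ are now known, and by~\eqref{eq:second} a sweep along $D$ measures $\Lambda_D(F)$.

\begin{lemma}[Common Kernel]\label{lem:kernel}
Let $T\ge2$ and suppose that $\Lambda_D(X)=0$ for all $D$. Then $X+X\T=0$. If $\rank B\ge2$, then $X=0$.
\end{lemma}

The proof is given in Appendix~\ref{app:kernel}. When $\rank B=1$, the skew-symmetric part of $F$ is recovered from coefficients of lower degree.

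\begin{lemma}[State Matrix]\label{lem:A}
Let $T\ge2$, and suppose that $\rank B\ge2$, or $T\ge n+1$, or $T=n\ge3$. Given $(\hB,\hR)$, at most $n^2+n(n+1)/2+\ell\,n(n-1)/2$ sweeps yield $\hA$.
\end{lemma}

The proof is given in Appendix~\ref{app:A}.

\subsection{Recovery of the Optimal Gain}

System~\eqref{eq:linear} need not determine the scale $\kappa$. We show that, under Assumption~\ref{ass:T}, this can happen only when the optimal controller is a deadbeat controller that does not depend on $\kappa$.

\begin{lemma}[Scale Dichotomy]\label{lem:scale}
Let Assumption~\ref{ass:T} hold. If all solutions of~\eqref{eq:linear} have the same $\kappa$, then~\eqref{eq:trace} and~\eqref{eq:linear} determine $\hQ$. Otherwise, $\cC$ is square and invertible, and $K^\star$ consists of the first $m$ rows of $-\cC^{-1}\hA^\tau$. If $A$ is invertible, the first alternative holds.
\end{lemma}

The proof is given in Appendix~\ref{app:scale}.

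\subsection{Proof of Theorem~\ref{th:main}}

If $\rank B=1$, then $\dim\cR_j=\min\{j,n\}$. In that case (H1) gives $T\ge n+1$ and (H2) gives $T=n\ge3$. Hence Lemmas~\ref{lem:BR} and~\ref{lem:A} apply in all cases, and Steps~1 and~2 produce $(\hA,\hB,\hR)$.

The pair $(\hA,\hB)$ is controllable, and $2nJ_T$ has the form~\eqref{eq:Phi}. By Theorem~\ref{th:static}, Step~3 can be carried out and produces the true $h$, $H_j$, and $L_j$. By Lemma~\ref{lem:scale}, Step~4b returns $K^\star$ if it is executed. If Step~4a is executed, it applies~\eqref{eq:dare} to $(\sigma A,\sigma B,\kappa^{-\tau}Q,\kappa^{-\tau}R)$, where $\sigma=c/|c|$. This instance has optimal gain $K^\star$ as well.

Since $N_\Phi\le\ell\,(mn+m(m+1)/2)$ and $\ell\ge5$, the number of experiments satisfies
\[
\frac N\ell\le4mn+m(m+1)+n^2+\frac{n(n+1)}2+\ell\Big(m-1+\frac{n(n-1)}2\Big)
\le\Big(2+\frac\ell2\Big)(n+m)^2\le\ell(n+m)^2 .
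\]
All tested gains lie in $\cB_\delta(K^0)$ by construction. If $K^0\in\cK$, this ball lies in the open set $\cK$ for small $\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:horizon}}

\emph{Part (i).} Let $\theta'=(A',B',Q',R')\in\Theta$ have the same $J_T$ as $\theta$. Run the algorithm on both instances with the same choices, so that the two runs coincide. Lemma~\ref{lem:BR} shows that $B'$ is a nonzero multiple of $B$. The hypothesis of Lemma~\ref{lem:A} involves only $n$, $T$, and $\rank B$, so it also holds for $\theta'$. Hence $(A',B')$ is a nonzero multiple of $(A,B)$, and $\theta'$ satisfies Assumption~\ref{ass:T}. By Theorem~\ref{th:main}, the common output is optimal for both instances.

For later use, suppose also that $A$ is invertible. Then Lemma~\ref{lem:scale} shows that $\kappa$ and $\hQ$ coincide too, so
\begin{equation}\label{eq:fiber}
\theta'\in\{(A,B,Q,R),\ (-A,-B,Q,R)\}.
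\end{equation}

\emph{Part (ii).} Let $d:=n-\dim\cR_\tau\ge2$ and
\[
\mathcal D:=\Big\{\Delta\in\Sy^n\ \Big|\ \Delta\cR_\tau=\{0\},\ \ \sum_{t=0}^\tau\ip{A^t}{\Delta A^t}=0\Big\}.
\]
Then $\dim\mathcal D\ge d(d+1)/2-1$. The range of $(A+BK)^t-A^t$ lies in $\cR_t$. Therefore, replacing $Q$ by $Q+\Delta$ with $\Delta\in\mathcal D$ does not change $J_T$.

Let $M:=A+BK^\star$. Equations~\eqref{eq:dare} can be written as
\[
RK^\star+B\T PM=0,\qquad P=Q+(K^\star)\T RK^\star+M\T PM .
\]
The first gives $A=(I+BR^{-1}B\T P)M$, so $M$ is invertible. Suppose that $\Delta\in\mathcal D$ and that $Q+\Delta\succ0$ also yields the gain $K^\star$, with Riccati solution $P+X$. Subtracting the equations of the two instances gives
\[
B\T XM=0,\qquad \Delta=X-M\T XM .
\]
Thus $X$ vanishes on $\cR_1$. If $X$ vanishes on $\cR_j$ with $j\le\tau$, then so does $M\T XM=X-\Delta$. Hence $X$ vanishes on $M\cR_j$, and so on $\cR_{j+1}$. By induction, $\Delta$ belongs to
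\[
\mathcal E:=\{X-M\T XM\mid X\in\Sy^n,\ X\cR_{\tau+1}=\{0\}\}.
\]
By controllability, $\cR_{\tau+1}$ has codimension at most $d-1$, so $\dim\mathcal E\le d(d-1)/2<\dim\mathcal D$. Choose $\Delta\in\mathcal D\setminus\mathcal E$. Then $Q'=Q+s\Delta$ has the required properties for all small $s\ne0$.

\emph{Part (iii).} For $n=1$, the function $J_1$ does not depend on $A$. Take $B=Q=R=1$ and $A\in\{0,1/2\}$. Only the first choice gives $K^\star=0$.

Let $n\ge2$ and $T=n$. Take $\hB=e_1$, $\hR=1$, and the shift $\hA e_i=e_{i+1}$ for $i<n$, $\hA e_n=0$. For $\kappa$ near $1$, define
\[
\xi_j:=j+1\quad(0\le j<n),\qquad
\xi_n(\kappa):=\frac{n(n+1)}2\cdot\frac{1+\kappa^n}{1+\kappa+\dots+\kappa^{n-1}} .
\]
Let $\hQ$ have entries $\hQ_{jj}=\xi_j-\kappa\xi_{j-1}$ for $j=1,\dots,n$ and $\hQ_{n-1,n}=\hQ_{n,n-1}=1/2$, and zeros elsewhere. At $\kappa=1$ all diagonal entries equal $1$, so $\hQ\succ0$ on an interval around $\kappa=1$. On this interval, these data form the normalized model of $\theta_\kappa:=(\hA/\sqrt\kappa,\hB/\sqrt\kappa,\kappa^\tau\hQ,\kappa^\tau\hR)\in\Theta$. The state matrix is nilpotent, so $K=0$ is stabilizing.

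By~\eqref{eq:linear}, we have $H_j=\xi_j$ for $j\le n-1$, $L_j=0$ for $j\le n-2$, and $L_{n-1}=e_1\T/2$. Put $\omega_j:=\kappa^{n-1}+\dots+\kappa^{n-j}$ and $\omega_0:=0$, so that $\kappa\omega_{j+1}=\omega_j+\kappa^n$. Then~\eqref{eq:trace} gives
\[
h=\sum_{j=1}^n\omega_j(\xi_j-\kappa\xi_{j-1})=\omega_n\xi_n-\kappa^n\sum_{j=0}^{n-1}\xi_j=\frac{n(n+1)}2 .
\]
None of these coefficients depends on $\kappa$. Hence all the $\theta_\kappa$ have the same $J_n$.

Suppose that they also have the same optimal gain. Then the optimal inputs of the normalized problem from $x_0=e_1$ do not depend on $\kappa$. The $j$-th entry of $x_t$ is $u_{t-j}$, where $u_{-1}:=1$ and earlier terms are zero. Since $1+\sum_{j=1}^n\kappa^{-j}\hQ_{jj}=\kappa^{-n}\xi_n$, the terms of the normalized cost that involve $u_0$ sum to $\kappa^{-n}(\xi_nu_0^2+\kappa u_0+u_0u_1)$. Optimality in $u_0$ gives
\[
2\xi_n(\kappa)u_0+\kappa+u_1=0
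\]
on the whole interval. So $u_0\ne0$ and $\xi_n$ is affine in $\kappa$. Then $1+\kappa+\dots+\kappa^{n-1}$ divides $\kappa^n+1$. This is impossible, because this nonconstant polynomial also divides $\kappa^n-1$.

Finally,~\eqref{eq:iff} follows from (i) and (ii). For single-input instances, $T=n+1$ is always informative by (i), $T=n$ can fail by (iii), and every $T\le n-1$ fails for invertible $A$ by (ii). \hfill$\blacksquare$

\section{Examples: A Scalar Plant and an Induction Motor}
\label{sec:examples}

Let $A=B=Q=R=1$ and $T=2$. Then
\[
2J_2(K)=2+2K+3K^2+2K^3+K^4 .
\]
The only stationary point of this function is $K=-1/2$, while $K^\star=(1-\sqrt5)/2\approx-0.618$. Any method that converges to a stationary point of $J_2$ therefore misses $K^\star$.

On the other hand, five experiments near any $K^0$ determine the polynomial. With $\hB=1$, the form~\eqref{eq:Phi} reads $h+2L_1K+H_1K^2+\hR K^2(\hA+K)^2$. Matching coefficients from the top gives $\hR=1$, $\hA=1$, $H_1=2$, and $L_1=1$. System~\eqref{eq:linear} becomes $2=\kappa+\hQ$ and $1=\hQ$. Thus $\kappa=\hQ=1$, and~\eqref{eq:dare} returns $K^\star$.

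The induction motor of~\cite[Sec.~VI]{source} has $n=m=4$ and an invertible input matrix, so $\nu=1$. It is simulated there with $T=20$, and the iterates approach a neighborhood of $K^\star$. By Theorem~\ref{th:main}, experiments with $T=2$ determine $K^\star$ exactly, for all positive definite weights.

\section{Conclusions}

We showed that finitely many exact truncated costs, measured near any initial gain, determine the infinite-horizon LQR gain once the horizon exceeds the controllability index, and we gave an algorithm that computes it. The resulting horizon $n+1$ is optimal over single-input plants. For $n\ge3$ and invertible state matrices, condition~\eqref{eq:iff} gives the minimal horizon of each instance. We leave open the design of an efficient and numerically stable implementation, and the gap between $mn$ and $O(n^2)$ experiments when $m\ll n$.

\appendix

\subsection{Proof of Theorem~\ref{th:static}}
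\label{app:static}

Being a polynomial, $\Phi$ vanishes identically. It suffices to show that $H_0=0$ and $L_0=0$. Indeed, the term $t=\tau$ then disappears, and we can repeat the argument with $\tau-1$ until only $h$ is left. We write $M:=A+BK$.

The homogeneous part of $\Phi$ of degree $2\tau+2$, evaluated at $K=uv\T$, is $(u\T H_0u)(v\T Bu)^{2\tau}\|v\|^2$. Since $B\ne0$, we get $H_0=0$. If $n=1$, the part of degree $2\tau+1$ is then $2(K\T L_0)(BK)^{2\tau}$, so $L_0=0$. Assume $n\ge2$ from now on. We show that $u\T L_0=0$ for every $u$ with $Bu\ne0$. Such vectors are dense, so this is enough.

\emph{Step 1: Companion form.} Heymann's lemma~\cite{heymann} states that, if $(A,B)$ is controllable and $Bu\ne0$, then $(A+BK_1,Bu)$ is controllable for some $K_1$. Let $S$ bring this pair to controllable companion form. That is, $SBu$ is the last canonical vector, and $S(A+BK_1)S^{-1}$ has ones on the superdiagonal, some last row $a\T$, and zeros elsewhere. In this proof, coordinates are indexed by $0,\dots,n-1$.

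Take $K=K_1+uw\T S$ with $w\in\R^n$. Then $SMS^{-1}$ is the companion matrix of $\chi(z):=z^n-\sum_l(a_l+w_l)z^l$, which ranges over all real monic polynomials of degree $n$. Let $\rho_j\in\R^n$ be the coefficient vector of the remainder of $z^j$ modulo $\chi$. Then $\rho_j=e_j$ for $j<n$, $\rho_n=a+w$, and $\rho_j\T SMS^{-1}=\rho_{j+1}\T$. Consequently,
\[
e_i\T SM^t=\rho_{t+i}\T S,\qquad w\T SM^t=\Big(\rho_{t+n}-\sum_{i<n}a_i\rho_{t+i}\Big)\T S .
\]
Substituting in~\eqref{eq:Phi} and setting $\Gamma:=SS\T\succ0$, we obtain
\begin{equation}\label{eq:mu}
h+\sum_{i,j=0}^{n+\tau}\mu_{ij}\,\rho_i\T\Gamma\rho_j=0\qquad\text{for all }\chi,
\end{equation}
with coefficients $\mu_{ij}=\mu_{ji}$ that do not depend on $\chi$. The vector $\rho_{n+\tau}$ arises only from the left factor of $2\ip{KM^\tau}{L_0M^\tau}$. Hence
\[
\mu_{n+\tau,\tau+i}=(u\T L_0S^{-1})_i,\qquad i=0,\dots,n-1 .
\]
It remains to show that~\eqref{eq:mu} forces $\mu_{ij}=0$ whenever $\max\{i,j\}\ge n$.

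\emph{Step 2: The remainders as symmetric polynomials.} Regard the entries $\rho_{j,l}$ as polynomials in the roots $\lambda_1,\dots,\lambda_n$ of $\chi$. Let $V:=\det(\lambda_k^l)_{1\le k\le n,\,0\le l<n}$ and $\Pi:=\lambda_1\cdots\lambda_n$. Since $\lambda_k^j=\sum_l\rho_{j,l}\lambda_k^l$, Cramer's rule shows that $V\rho_{j,l}$ is the determinant $V$ with the exponent $l$ replaced by $j$. For $j\ge n$, this determinant is nonzero and each of its monomials has exponent set $(\{0,\dots,n-1\}\setminus\{l\})\cup\{j\}$. This gives the following facts for $j\ge n$.
\begin{itemize}
\item[(a)] The polynomial $\rho_{j,l}$ is homogeneous of degree $j-l$. The $\rho_{j,l}$ and the constant $1$ are linearly independent, because after multiplication by $V$ they have distinct exponent sets.
\item[(b)] No monomial of $V\rho_{j,l}$ is divisible by $\Pi^2$, because for $n\ge2$ the exponent set contains $0$ or $1$.
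\item[(c)] We have $\rho_{j,0}=(-1)^{n-1}\Pi\,\sigma_{j-n}$, where $\sigma_k$ is the sum of all monomials of degree $k$ in $\lambda_1,\dots,\lambda_n$.
\end{itemize}
For (c), factor $\Pi$ out of the determinant and use the bialternant formula~\cite[Ch.~I, \S3]{macdonald}: the determinant with exponents $0,\dots,n-2,n-1+k$ equals $V\sigma_k$.

\emph{Step 3: Vanishing of the coefficients.} Suppose that $\mu_{ij}\ne0$ for some $i,j\ge n$, and let $d$ be the largest value of $i+j$ among such pairs. By (a) and (c), the homogeneous part of degree $d$ of~\eqref{eq:mu} reads
\[
\Gamma_{00}\,\Pi^2\sum_{\substack{i+j=d\\ i,j\ge n}}\mu_{ij}\sigma_{i-n}\sigma_{j-n}+Z=0,
\]
where $Z$ is a linear combination of the $\rho_{j,l}$ with $j\ge n$. Multiply by $V$. All monomials of the first term are divisible by $\Pi^2$, and by (b) none of $VZ$ is. Since $\Gamma_{00}>0$, the displayed sum vanishes. Set $\lambda_3=\dots=\lambda_n=0$ in that sum and multiply it by $(\lambda_1-\lambda_2)^2$. We get
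\[
\sum_{\substack{i+j=d\\ i,j\ge n}}\mu_{ij}\big(\lambda_1^{i-n+1}-\lambda_2^{i-n+1}\big)\big(\lambda_1^{j-n+1}-\lambda_2^{j-n+1}\big)=0 .
\]
The coefficient of $\lambda_1^{i-n+1}\lambda_2^{j-n+1}$ is $-2\mu_{ij}$, which contradicts the choice of $d$.

Thus $\mu_{ij}=0$ for $i,j\ge n$. Now~\eqref{eq:mu} says that $\sum_{j\ge n}\sum_l\big(\sum_{i<n}\mu_{ij}\Gamma_{il}\big)\rho_{j,l}$ is constant. By (a) and the invertibility of $\Gamma$, we conclude that $\mu_{ij}=0$ also for $i<n\le j$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:BR}}
\label{app:BR}

By~\eqref{eq:top}, a sweep along $uv\T$ yields
\[
g(u,v):=f_{2T}(uv\T)/\|v\|^2=(u\T\hR u)(v\T\hB u)^{2\tau},
\]
and this identity holds for every choice of $c$.

First, use $mn$ sweeps to find canonical vectors $\bar u$ and $\bar v$ with $g(\bar u,\bar v)\ne0$. They exist because $B\ne0$. Define $c$ by $\bar v\T\hB\bar u=1$, and let $w:=\hB\T\bar v$.

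Second, for each canonical vector $e_i\ne\bar u$ of $\R^m$, use $\ell$ sweeps to interpolate
\[
s\mapsto g(s\bar u+e_i,\bar v)=(s\bar u+e_i)\T\hR(s\bar u+e_i)\,(s+w_i)^{2\tau}.
\]
The quadratic factor is positive on $\R$, so it has two distinct nonreal roots. The monic greatest common divisor of this polynomial and its derivative is therefore $(s+w_i)^{2\tau-1}$. Since $\tau\ge1$, this gives $w_i$, and so $w$ is known.

Third, the vectors $z_i:=e_i+(1-w_i)\bar u$ form a basis of $\R^m$ with $w\T z_i=1$. Hence
\[
g(z_i+z_j,\bar v)=4^\tau(z_i+z_j)\T\hR(z_i+z_j),\qquad i\le j,
\]
and these $m(m+1)/2$ values give $\hR$.

Finally, for $v\ne0$, one sweep gives $(v\T\hB z_i)^2=\big(g(z_i,v)/z_i\T\hR z_i\big)^{1/\tau}$. The values for $v=e_j+\bar v$ and $v=e_j$ differ by $2e_j\T\hB z_i+1$. Thus $2mn$ further sweeps give $\hB$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:kernel}}
\label{app:kernel}

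Take $u$ with $b:=\hB u\ne0$. From~\eqref{eq:Lambda},
\[
\Lambda_{uv\T}(X)=(u\T\hR u)(v\T b)^{2\tau-2}\big[(v\T b)\,v\T Xv+(\tau-1)\|v\|^2\,v\T Xb\big].
\]
The bracket is a polynomial in $v$, so it vanishes identically. If $\tau=1$, then $v\T Xv=0$ for all $v$. If $\tau\ge2$, taking $v\perp b$ shows that $Xb=\alpha b$ for some $\alpha$. Dividing the bracket by $v\T b$ then gives $v\T Xv+(\tau-1)\alpha\|v\|^2=0$ for all $v$, and $v=b$ gives $\alpha=0$. So $X$ is skew-symmetric in both cases, and $X\hB=0$ if $\tau\ge2$. In both cases, only the term $j=\tau-1$ of~\eqref{eq:Lambda} remains.

Now let $\rank B\ge2$, and fix $U\in\R^{m\times2}$ with $\rank\hB U=2$. For $V=[v_1,v_2]\in\R^{n\times2}$, put
\[
Y:=V\T\hB U,\qquad G:=(UY^{\tau-1})\T\hR\,UY^{\tau-1},\qquad E:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
For $D=UV\T$ we have $D(\hB D)^j=UY^jV\T$ and $V\T XV=(v_1\T Xv_2)E$. Therefore
\[
0=\Lambda_D(X)=(v_1\T Xv_2)\Tr(Y\T GE).
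\]
The second factor is a nonzero polynomial in $V$. Indeed, some $V$ gives $Y=E$, and there the factor equals $\Tr G>0$. Hence $v_1\T Xv_2$ vanishes identically, and $X=0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:A}}
\label{app:A}

Since $\hA=F-\hB K^0$, it suffices to find $F$. For almost every choice of $n^2$ directions $D_i$, the functionals $\Lambda_{D_i}$ span the same space as all the $\Lambda_D$. By Lemma~\ref{lem:kernel}, their common kernel then consists of skew-symmetric matrices, and it is trivial if $\rank B\ge2$. Choose nonzero directions with this kernel property. Sweeps along them give $F+F\T$, and they give $F$ if $\rank B\ge2$.

Assume now that $\rank B=1$. Fix $u$ with $b:=\hB u\ne0$, and let $\hat r:=u\T\hR u$. The vectors $b,Fb,\dots,F^{j-1}b$ form a basis of $\cR_j$ for $j\le n$. Let $q_1,\dots,q_n$ be the Gram--Schmidt orthonormalization of $b,\dots,F^{n-1}b$, and write $F_{ij}:=q_i\T Fq_j$. The orthogonal projection of $F^jb$ onto $\cR_j^\perp$ is $\pi_jq_{j+1}$, with $\pi_j>0$ and $\pi_0=\|b\|$. As in the Arnoldi process,
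\begin{equation}\label{eq:hess}
F_{ij}=0\quad(i>j+1),\qquad F_{j+1,j}=\pi_j/\pi_{j-1}.
\end{equation}
Since $F+F\T$ is known, it suffices to find the basis and the subdiagonal entries.

\emph{Step 1: Expansion of the cost.} For $D=uy\T$ we have $\hM=F+by\T$, and~\eqref{eq:normal} becomes
\begin{equation}\label{eq:groups}
f(uy\T)=\sum_{t=0}^\tau\kappa^{\tau-t}\Big[\hat r\,\|y\T\hM^t\|^2+2\ip{y\T\hM^t}{\zeta\T\hM^t}+\ip{\hM^t}{Q_0\hM^t}\Big].
\end{equation}
Here $\zeta:=(K^0)\T\hR u$ is known, and $Q_0:=\hQ+(K^0)\T\hR K^0$. Expand~\eqref{eq:groups} by replacing each of the $2t$ factors $\hM$ with either $F$ or $by\T$. A term in which $F$ is chosen $e$ times has degree $2t+2-e$, $2t+1-e$, or $2t-e$ in $y$, according to whether it comes from the first, second, or third summand. Each term is a product of scalars $y\T F^ib$, whose exponents sum to at most $e$, and of a remaining factor of degree at most two in $y$.

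\emph{Step 2: The subdiagonal.} Let $1\le j\le\min\{n,\tau\}-1$, and let $v\perp\cR_j$ be a unit vector. We claim that the coefficient of $s^3$ in $f_{2T-j}\big(u(b+sv)\T\big)$ is
\begin{equation}\label{eq:cubic}
2(\tau-j)\,\hat r\,\|b\|^{2(2\tau-1-j)}\;v\T F^jb .
\end{equation}
Put $y=b+sv$. A term contributes to $s^3$ only if one of its scalars $y\T F^ib$ depends on $s$, which requires $i\ge j$. On the other hand, a term of degree $2T-j$ has $e\le j$, with equality only for the first summand at $t=\tau$. So the contributing terms come from $\hat r\|y\T\hM^\tau\|^2$, and all their factors $F$ lie in one scalar $y\T F^jb$. There are two choices for the copy of $\hM^\tau$ that contains this block, and $\tau-j$ choices for the factor $by\T$ that follows it. These terms sum to
\[
2(\tau-j)\,\hat r\,(y\T b)^{2\tau-1-j}(y\T F^jb)\|y\|^2 .
\]
Since $y\T b=\|b\|^2$ and $\|y\|^2=\|b\|^2+s^2$, the claim follows.

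Suppose that $q_1,\dots,q_j$ are known, as is the case for $j=1$. For each $v$ in an orthonormal basis of $\cR_j^\perp$, we obtain~\eqref{eq:cubic} from $\ell$ sweeps by interpolation in $s$. This gives $\pi_j$ and $q_{j+1}$. All values of $j$ together take at most $\ell\,n(n-1)/2$ sweeps. If $T\ge n+1$, we reach $j=n-1$, and~\eqref{eq:hess} completes the proof.

\emph{Step 3: The case $T=n\ge3$.} Now $\tau=n-1\ge2$, and Step~2 stops at $j=n-2$. It gives $q_1,\dots,q_{n-1}$, and hence $q_n$ up to a sign, which we fix arbitrarily. All entries of $F$ in this basis are known except $F_{n,n-1}$ and $F_{n-1,n}$, whose sum is known. In particular, $Fb$ is known, and so is $F^2b$ if $n\ge4$.

The terms of degree $2\tau$ in~\eqref{eq:groups} are of three kinds.
\begin{itemize}
\item Terms with $e=0$ come from the first summand at $t=\tau-1$ and the third at $t=\tau$. They are constant multiples of $(y\T b)^{2\tau-2}\|y\|^2$.
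\item Terms with $e=1$ come from the second summand at $t=\tau$. Since $\tau\ge2$, they involve $F$ only through $Fb$ or $y\T Fy$, so they are known.
\item Terms with $e=2$ come from the first summand at $t=\tau$. Those in which no $F$ lies in a scalar $y\T F^ib$ sum to
\[
\hat r\,(y\T b)^{2\tau-2}\,y\T\big(FF\T+F^2+(F\T)^2\big)y .
\]
The others involve $F$ only through $Fb$, $y\T Fy$, and $F^2b$. The last can occur only if $\tau\ge3$, that is, $n\ge4$. So these other terms are known.
\end{itemize}
Moreover, $FF\T+F^2+(F\T)^2=(F+F\T)^2-F\T F$. Hence there is a constant $\vartheta$ such that a sweep along $uy\T$, with $y\T b\ne0$, yields $y\T(F\T F+\vartheta I)y$. Take a basis of vectors $y_i$ with $y_i\T b>0$, and use $y=y_i+y_j$ for $i\le j$. These $n(n+1)/2$ sweeps give $F\T F+\vartheta I$, and thus
\[
q_{n-2}\T F\T Fq_n=\sum_{i=1}^{n-1}F_{i,n-2}F_{i,n}.
\]
The only unknown on the right is $F_{n-1,n}$, and its coefficient $F_{n-1,n-2}$ is positive by~\eqref{eq:hess}. This determines $F$. \hfill$\blacksquare$

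\subsection{Proof of Lemma~\ref{lem:scale}}
\label{app:scale}

The true pair $(\kappa,\hQ)$ solves~\eqref{eq:linear}. The difference $(\varepsilon,\Delta)$ of two solutions satisfies
\begin{equation}\label{eq:homog}
\varepsilon H_j+(\hA^j\hB)\T\Delta\hA^j\hB=0,\qquad
\varepsilon L_j+(\hA^j\hB)\T\Delta\hA^{j+1}=0,\qquad j=0,\dots,\tau-1 .
\end{equation}

\emph{Invertible $A$.} For $j=0$, the second equation gives $\hB\T\Delta=0$, and the first then gives $\varepsilon\hR=0$. So $\varepsilon=0$, and the second equation gives $\Delta\cR_\tau=\{0\}$. Since $\cR_\tau$ has codimension at most one, $\Delta=\pm ww\T$ for some vector $w$. The matrix paired with $\hQ$ in~\eqref{eq:trace} is positive definite, so~\eqref{eq:trace} forces $w=0$. This settles the case of invertible $A$, which includes (H2).

\emph{General $A$ under (H1).} Let $\bu$ stack the inputs $u_0,\dots,u_{\tau-1}$ of the normalized system. Then $x_\tau=\hA^\tau x_0+\cC\bu$, and $\cC$ is onto. Define
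\[
W(x_0,\bu):=\sum_{t=0}^{\tau-1}\kappa^{\tau-1-t}(x_t\T\hQ x_t+u_t\T\hR u_t),
\]
using the true $\kappa$ and $\hQ$. Put $z_t:=\hA^{\tau-t}x_t$. With $j=\tau-1-t$, we have $z_t=\hA^{j+1}x_t$ and $z_{t+1}=z_t+\hA^j\hB u_t$. By~\eqref{eq:homog},
\[
z_{t+1}\T\Delta z_{t+1}-z_t\T\Delta z_t=-\varepsilon\,u_t\T(H_ju_t+2L_jx_t).
\]
Summing over $t$ and using~\eqref{eq:telescope} with $l=\tau-1$ gives
\begin{equation}\label{eq:key}
x_\tau\T\Delta x_\tau+\varepsilon W(x_0,\bu)=x_0\T\big((\hA^\tau)\T\Delta\hA^\tau+\varepsilon P_{\tau-1}\big)x_0 .
\end{equation}
The right-hand side does not depend on $\bu$. For $x_0=0$, we obtain
\begin{equation}\label{eq:key0}
(\cC\bu)\T\Delta\,\cC\bu=-\varepsilon W(0,\bu).
\end{equation}
If $\varepsilon=0$, then $\Delta=0$ because $\cC$ is onto. This proves the first alternative.

Suppose that some solution of~\eqref{eq:homog} has $\varepsilon\ne0$. Since $W(0,\bu)>0$ for $\bu\ne0$,~\eqref{eq:key0} shows that $\cC$ is injective, and hence invertible. Given $x_0$, let $\bu^\circ:=-\cC^{-1}\hA^\tau x_0$, so that $x_\tau=\cC(\bu-\bu^\circ)$ for every $\bu$. By~\eqref{eq:key} and~\eqref{eq:key0},
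\[
W(x_0,\bu)-W(x_0,\bu^\circ)=-\varepsilon^{-1}x_\tau\T\Delta x_\tau=W(0,\bu-\bu^\circ)\ge0 .
\]
Thus $\bu^\circ$ minimizes the cost of the first $\tau$ stages and also steers the state to zero. Continued by zero inputs, it incurs no further cost, so it is optimal for the infinite-horizon normalized problem. By uniqueness, its first block is $K^\star x_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:generic}}
\label{app:generic}

\emph{Part (i).} We use the dimension count of~\cite{sontag}. Consider the tuples $(\theta,\theta',K_1,\dots,K_{2p+1})$ for which $\theta$ and $\theta'$ have different polynomials $J_T$ that agree at every $K_i$. They form a semialgebraic set. For fixed $(\theta,\theta')$, each $K_i$ lies in the zero set of a nonzero polynomial. The set thus has dimension at most
\[
2p+(2p+1)(mn-1)<(2p+1)mn,
\]
and its projection onto the gains has measure zero. For gains outside this projection, $\Psi(\theta)=\Psi(\theta')$ implies that the two functions $J_T$ coincide. Theorem~\ref{th:horizon}(i) then applies.

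\emph{Part (ii).} By minimality, $\|\Psi(\theta')-\Psi(\theta)\|\le2\eta$. We use the \L ojasiewicz inequality~\cite[Cor.~2.6.7]{bcr}: if $\varphi$ and $\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|^q\le C|\varphi|$ for some $C$ and some integer $q\ge1$. The map $K^\star$ is continuous, and it is semialgebraic by~\eqref{eq:dare}. By (i), the inequality applies on $\cS\times\cS$ to $\varphi=\|\Psi(\theta')-\Psi(\theta)\|$ and $\psi=\|K^\star(\theta')-K^\star(\theta)\|$. This gives the claim with $\alpha=1/q$.

Next, we may assume that $\Theta_T$ is nonempty. By~\eqref{eq:fiber}, the polynomial map $\Psi$ has finite fibers on the nonempty open subset of $\Theta_T$ where $A$ is invertible. By the constant rank theorem, its differential is injective at some point, and hence outside a proper algebraic set. Fix $\theta\in\cS$ outside this set, with $A$ invertible. For $\theta'$ near $\theta$ we have $\|\theta'-\theta\|\le C\varphi$, so $\psi\le C'\varphi$ by smoothness of $K^\star$. The same bound holds near $(-A,-B,Q,R)$, since this change of sign preserves $\Psi$ and $K^\star$. On the rest of $\cS$, the function $\psi$ is bounded, and $\varphi$ is bounded away from zero by~\eqref{eq:fiber} and compactness. Hence $\alpha=1$ is admissible at $\theta$.

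\emph{Lower bound.} In the given open set, choose an instance with $\rank B=m$, and let $P$ be its Riccati solution. Keep $B$, $R$, and $P$ fixed, let $A$ vary in a small open neighborhood, and define $Q$ by the second equation in~\eqref{eq:dare}. The resulting instances stay in the open set. On this family, $K^\star$ is a surjective linear function of $A$, so its level sets have codimension $mn$.

We claim that, for each $i$, the first $i$ answers are constant on a nonempty submanifold of matrices $A$ of codimension at most $i$. This is clear for $i=0$. On such a submanifold, the algorithm selects a single next gain, and the answer is a smooth function of $A$. If its differential along the submanifold vanishes everywhere, we pass to a connected component. Otherwise, we pass to its level set near a point where the differential is nonzero. This proves the claim. With fewer than $mn$ experiments, the output is therefore constant on a submanifold of codimension less than $mn$, on which $K^\star$ cannot be constant. \hfill$\blacksquare$

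\end{document}
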